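# On the Stepwise Dynamics of Linear Barlow Twins: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that the linear Barlow Twins model learns in steps from generic small initialization. Simon et al. (2023) argued informally that the weights of this model follow an explicit aligned trajectory, and conjectured that the claim could be proved. We prove it under their hypotheses, uniformly over all training time and with an error that vanishes as a power of the initialization scale. The argument takes a QR factorization of the weights at every instant and divides each row of the triangular factor by its diagonal entry. In these coordinates, the deviations from alignment decouple to first order and none of them is unstable. One set of scalar inequalities then covers all the learning steps at once.

## 1 Introduction

Joint embedding methods such as Barlow Twins (Zbontar et al., 2021) can acquire their embeddings one direction at a time. Simon et al. (2023) explained this with a linear model. They solved its gradient flow for weights aligned with the eigenvectors of a data matrix. Their main result, "Trajectory from generic small initialization" (their Section 4.3), asserts that unaligned small weights follow one of these aligned solutions. They support it with an informal derivation and leave a formal proof as a conjecture. We know of no complete proof in the later literature.

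This paper supplies a short one. Our contributions are the following:

- We find coordinates in which every deviation from the aligned solution is damped or neutral to first order (Proposition 1).
- We deduce the result of Simon et al. for the weights themselves, uniformly on $0\le t<\infty$ and with an explicit rate (Theorem 2). The data matrix may be singular or indefinite.

The proof consists of one first-order matrix expansion and scalar differential inequalities. It needs no induction over modes, no analysis of the intermediate saddle points, and no result from the works we cite.

### 1.1 Motivation

The derivation of Simon et al. (their Appendix C) replaces the embedding cross-correlation matrix by a diagonal matrix. It then checks that the off-diagonal weights stay small in the simplified system. The missing step is a comparison between this system and the true one.

That comparison is the main difficulty. The discarded terms feed the weights below the diagonal. These weights remain zero in the simplified system, but they are unstable there: at initialization scale $\alpha$, a perturbation of the $(2,1)$ entry can be amplified by more than $1/\alpha$. Knowing that the discarded terms are small is therefore not enough. We avoid estimating these weights by working in a rotating frame where they vanish identically.

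## 2 Related works

**Linear models of Barlow Twins.** The model, its aligned solutions, and the idea of selecting the aligned solution by a QR factorization of the *initial* weights are due to Simon et al. (2023). The aligned solutions resemble those of Saxe et al. (2014) for deep linear networks. Fleissner et al. (2025, Appendix E) show exponential decay of the loss when the initial cross-correlation matrix has spectrum in $(0,1)$, a statement that does not identify the trajectory. Their argument uses Equation (6) below, and the last step of our proof is a standard local argument of the same kind.

**Incremental learning in matrix factorization.** Li et al. (2021) and Jin et al. (2023) analyze the growth of rank from small initialization stage by stage. For the loss $\|Y-ZZ^\top\|_F^2$, the matrix $ZZ^\top$ solves a Riccati equation, and Min and Vidal (2025) use its closed-form solution to describe the plateaus. In our setting, the equation for $G=W^\top W$ has a quadratic term proportional to $\Gamma G\Gamma G+G\Gamma G\Gamma$, so that formula does not apply.

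**Changes of coordinates.** Differentiating a QR factorization along a flow is a classical technique for computing Lyapunov exponents (see Dieci et al., 1997), and we borrow it. Mohammadi et al. (2024) simplify the Riccati flow above by block elimination; their off-diagonal variable is a two-block relative of our matrix $E$. Logarithmic coordinates for the amplitudes are also familiar in this area (e.g., Berthier, 2023). Our addition is the calculation showing that these coordinates decouple the Barlow Twins flow with favorable signs.

## 3 Preliminaries

Let $d\le m$, and let $\Gamma\in\mathbb R^{m\times m}$ be symmetric. In the application, $\Gamma$ is the symmetrized cross-correlation of the two views of the data. All norms are Euclidean or Frobenius. The weights $W\in\mathbb R^{d\times m}$ follow the gradient flow of $\mathcal L(W)=\|W\Gamma W^\top-I\|^2$:

$$
W'=4\,(I-W\Gamma W^\top)\,W\Gamma. \tag{1}
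$$

Solutions exist for all $t\ge0$, because $\int_0^t\|W'\|^2\le\mathcal L(W(0))$ gives $\|W(t)-W(0)\|^2\le t\,\mathcal L(W(0))$.

Write $\Gamma=V^\top\Lambda V$, where $V$ is orthogonal and $\Lambda=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$ has nonincreasing entries. The initialization is $W(0)=\alpha\widetilde W$, with $\widetilde W$ fixed and $\alpha>0$. We assume:

- **(H1)** $\gamma_1>\dots>\gamma_d>0$, and $\gamma_d>\gamma_{d+1}$ if $d<m$.
- **(H2)** The first $d$ columns of $\widetilde WV^\top$ are linearly independent.

These are the hypotheses of Simon et al., including the standing assumptions of their Section 4.2.

Let $\widetilde WV^\top=UR$ be the QR factorization, so that $U$ is orthogonal and $R\in\mathbb R^{d\times m}$ is upper triangular with $R_{jj}>0$. Let $R^\circ$ be $R$ with its off-diagonal entries replaced by zero. The *aligned solution* $W^*$ is the solution of (1) with $W^*(0)=\alpha UR^\circ V$.

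Throughout, $\alpha$ is sufficiently small. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\Gamma$ and $\widetilde W$, and never on $\alpha$ or $t$.

## 4 Tracking the dynamics of the linear model

Set $A(t)=U^\top W(t/4)V^\top$, and define $A^*$ from $W^*$ in the same way. This preserves distances and turns (1) into

$$
A'=(I-A\Lambda A^\top)A\Lambda,\qquad A(0)=\alpha R,\qquad A^*(0)=\alpha R^\circ. \tag{2}
$$

### 4.1 The aligned trajectory

Substitution in (2) shows that $A^*$ remains a $d\times m$ diagonal matrix. Its diagonal entries satisfy

$$
s_j'=(\gamma_j-\gamma_j^2s_j^2)\,s_j,\qquad s_j(0)=\alpha R_{jj}. \tag{3}
$$

This equation is linear in $s_j^{-2}$, so

$$
s_j^{-2}=\gamma_j+\big(s_j(0)^{-2}-\gamma_j\big)e^{-2\gamma_jt}=\Theta\big(1+\alpha^{-2}e^{-2\gamma_jt}\big). \tag{4}
$$

From (3) and (4) we read off that, for all $t\ge0$,

$$
s_1=O(1),\qquad s_1\le s_1(0)e^{\gamma_1t},\qquad s_k=O(s_j)\quad(j\le k\le d). \tag{5}
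$$

### 4.2 The residual matrix

Let $M=I-A\Lambda A^\top$ and $H=A\Lambda^2A^\top$. Since $A'=MA\Lambda$, we have

$$
M'=-HM-MH. \tag{6}
$$

Hence $M(t)=\Phi(t)M(0)\Phi(t)^\top$, where $\Phi'=-H\Phi$ and $\Phi(0)=I$. As $M(0)=I-O(\alpha^2)$ is positive definite,

$$
M(t)\succeq0\quad\text{for all }t\ge0. \tag{7}
$$

### 4.3 Dynamics in a rotating frame

**Definition (Triangular coordinates).** Whenever the first $d$ columns of $A(t)$ are independent, take the QR factorization of $A(t)$ and divide each row of the triangular factor by its diagonal entry. This gives

$$
A=QDN,\qquad N=I_m+E,
$$

where $Q\in\mathbb R^{d\times d}$ is orthogonal, $D\in\mathbb R^{d\times m}$ is diagonal with entries $r_1,\dots,r_d>0$, and $E\in\mathbb R^{m\times m}$ is strictly upper triangular and zero below row $d$. We put

$$
r_k=0\quad(k>d),\qquad x_j=\log(r_j/s_j)\quad(j\le d),\qquad \eta=\|E\|.
$$

The factors are smooth in $t$ by the Gram–Schmidt formulas. Initially $Q=I$ and $x=0$. The number $\eta(0)$ does not depend on $\alpha$ and need not be small.

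**Definition (Regular time).** A time $t$ is *regular* if the triangular coordinates exist at $t$ and satisfy $\|x(t)\|<1$ and $\eta(t)<\eta(0)+1$.

Regularity is an open condition, and it holds at $t=0$.

**Proposition 1 (Decoupling to first order).** *At every regular time, for $j\le d$ and $j<k\le m$,*

$$
\begin{aligned}
E_{jk}'&=-\rho_{jk}E_{jk}+O(s_1^2\eta^2),\\
x_j'&=-\gamma_j^2(r_j^2-s_j^2)+O(s_1^2\eta^2),\\
Q'&=O(s_1^2\eta),
\end{aligned}
$$

*where*

$$
\rho_{jk}=(\gamma_j-\gamma_k)(1-\gamma_jr_j^2)+\gamma_k(\gamma_j+\gamma_k)\,r_k^2. \tag{8}
$$

*Proof of Proposition 1.* Let $\Delta=D^\top D=\operatorname{diag}(r_1^2,\dots,r_m^2)$, and set

$$
\Omega=Q^\top Q',\qquad F=(E'-E\Lambda+\Lambda E)N^{-1},\qquad X=N\Lambda N^\top\Delta N\Lambda N^{-1}.
$$

The matrix $\Omega$ is skew-symmetric. Like $E$, the matrix $F$ is strictly upper triangular and zero below row $d$. Multiplying (2) by $Q^\top$ on the left and $N^{-1}$ on the right gives

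$$
\Omega D+D'+DF=D\Lambda-DX.
$$

We compare entries on, below and above the diagonal, using $\Omega_{jk}=-\Omega_{kj}$ in the last case. This yields the exact identities

$$
\begin{aligned}
r_j'/r_j&=\gamma_j-X_{jj} &&(j\le d),\\
\Omega_{kj}&=-(r_k/r_j)\,X_{kj} &&(j<k\le d),\\
F_{jk}&=-X_{jk}-(r_k/r_j)^2X_{kj} &&(j\le d,\ j<k\le m).
\end{aligned} \tag{9}
$$

At a regular time $r_j=\Theta(s_j)$ for $j\le d$. By (5), the ratios $r_k/r_j$ in (9) are therefore $O(1)$, and $\Delta=O(s_1^2)$.

Since $N^{-1}=\sum_{i=0}^{m-1}(-E)^i$, the matrix $X$ is polynomial in $E$ and linear in $\Delta$. Because $\eta=O(1)$,

$$
X=\Lambda^2\Delta+E\Lambda^2\Delta+\Lambda E^\top\Delta\Lambda+\Lambda\Delta E\Lambda-\Lambda^2\Delta E+O(s_1^2\eta^2).
$$

Thus, for $j<k$ and up to errors $O(s_1^2\eta^2)$,

$$
X_{jj}=\gamma_j^2r_j^2,\qquad
X_{kj}=\gamma_j\gamma_kr_j^2E_{jk},\qquad
X_{jk}=\big(\gamma_k^2r_k^2+\gamma_j\gamma_kr_j^2-\gamma_j^2r_j^2\big)E_{jk}.
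$$

Insert these in (9). The first line, together with (3), gives the equation for $x_j$. The second gives $\|Q'\|=\|\Omega\|=O(s_1^2\eta)$. The third gives

$$
F_{jk}=\big[(\gamma_j-\gamma_k)\gamma_jr_j^2-\gamma_k(\gamma_j+\gamma_k)r_k^2\big]E_{jk}+O(s_1^2\eta^2).
$$

In particular $FE=O(s_1^2\eta^2)$. The equation for $E_{jk}$ now follows from $E'=E\Lambda-\Lambda E+F+FE$. ∎

### 4.4 Generic small initialization

We are ready for the main theorem.

**Theorem 2 (Uniform tracking of the aligned solution).**

- *Suppose that $\Gamma$ and $\widetilde W$ satisfy (H1) and (H2).*
- *Let $W$ solve (1) from $\alpha\widetilde W$, and let $W^*$ be the corresponding aligned solution.*
- *Let $\kappa>0$ be the minimum of $\gamma_1$ and the gaps $\gamma_j-\gamma_{j+1}$ for $j\le\min(d,m-1)$.*

*Then, as $\alpha\to0$,*

$$
\sup_{t\ge0}\|W(t)-W^*(t)\|=O\big(\alpha^{\kappa/\gamma_1}\log(1/\alpha)\big).
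$$

The proof is completed in Appendix A. Uniformity in $t$ is the substance of the statement, since at any fixed time both trajectories tend to zero with $\alpha$.

The mechanism is visible in (8). Well before the first learning step, all the $r_j$ are small, and every $\rho_{jk}$ is at least about $\kappa$. By the time of that step, $\eta$ has fallen to order $\alpha^{\kappa/\gamma_1}$.

Afterwards, (7) keeps the $\rho_{jk}$ nonnegative up to an error $O(\eta^2)$, so that $\eta'\le O(\eta^2)$. Doubling $\eta$ would then take a time of order at least $\alpha^{-\kappa/\gamma_1}$. All $d$ steps finish within time $O(\log(1/\alpha))$, which is far too short for the alignment to be lost.

### 4.5 Implications of the theorem

**Timing of the steps.** The eigenvalues of $A\Lambda A^\top$ stay uniformly close to the sigmoids $\gamma_js_j^2$. In the original time variable, the $j$-th step is therefore centered at $-\log(\gamma_j\alpha^2R_{jj}^2)/(8\gamma_j)+o(1)$, as Simon et al. predicted.

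**Final weights.** The last step of the proof shows that $W(t)$ converges to a zero of the loss. As $\alpha\to0$, this limit tends to $U\,[\operatorname{diag}(\gamma_1^{-1/2},\dots,\gamma_d^{-1/2})\ \ 0]\,V$, which is one of their top spectral solutions.

**Special case: $d=1$.** Here $M$ is a scalar, and the entries of $A$ obey $a_k'=\gamma_kMa_k$. Hence $a_2(t)=a_2(0)\,(a_1(t)/a_1(0))^{\gamma_2/\gamma_1}$. If $\gamma_2\ge0$ and $R_{12}\ne0$, then $|a_2(\infty)|=\Theta(\alpha^{\kappa/\gamma_1})$. In this case the bound of Theorem 2 is sharp up to the logarithm.

## 5 Conclusions

We have proved that the linear Barlow Twins model follows its aligned solution throughout training from generic small initialization. In triangular coordinates, alignment is established by the first learning step, and the later steps have no first-order instability that could undo it.

Our constants depend on the dimensions, the spectrum and the conditioning of the initialization, and we have not optimized them. The theorem concerns gradient flow in the linear model only. Finite step sizes are a natural next case, as are repeated eigenvalues, which would call for a block version of the factorization.

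## Appendix A: Proof of Theorem 2

Put

$$
\varepsilon=\alpha^{\kappa/\gamma_1},\qquad T=\frac{2}{\gamma_d}\log\frac1\alpha.
$$

Then $\alpha\le\varepsilon$ and $\varepsilon T\to0$. We must show that $\|A-A^*\|=O(\varepsilon T)$ for all $t\ge0$. Let $t_*>0$ be the supremum of those $t\le T$ for which every time in $[0,t]$ is regular.

**Scalar inequalities.** We work on $[0,t_*)$. The second term of (8) is nonnegative, since $\gamma_k>0$ for $k\le d$ and $r_k=0$ for $k>d$. As $\gamma_j-\gamma_k\ge\kappa$ and $r_j=O(s_1)$, it follows that

$$
\rho_{jk}\ge\kappa-O(s_1^2).
$$

Next, (7) gives

$$
0\le(Q^\top MQ)_{jj}=1-\gamma_jr_j^2-r_j^2\sum_{l>j}\gamma_lE_{jl}^2.
$$

Hence $1-\gamma_jr_j^2\ge-O(\eta^2)$, and so we also have

$$
\rho_{jk}\ge-O(\eta^2).
$$

In Proposition 1, multiply the equation for $E_{jk}$ by $E_{jk}$ and sum, using each lower bound in turn. Do the same for $x_j$, noting that $x_j(r_j^2-s_j^2)\ge0$. Since $s_1$ and $\eta$ are $O(1)$, there is a constant $K>0$, independent of $\alpha$, such that

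$$
\eta'\le(Ks_1^2-\kappa)\,\eta,\qquad
\eta'\le K\eta^2,\qquad
\frac{d}{dt}\|x\|\le Ks_1\eta,\qquad
\|Q'\|\le Ks_1\eta. \tag{10}
$$

These inequalities hold almost everywhere. That suffices for integration, because $\eta$ and $\|x\|$ are locally Lipschitz.

**Tracking up to time $T$.** Define $t_0$ by $Ks_1(0)^2e^{2\gamma_1t_0}=\kappa$. Then $t_0>0$ and $e^{-\kappa t_0}=\Theta(\varepsilon)$. By (5), we have $Ks_1^2\le\kappa e^{2\gamma_1(t-t_0)}$. Let $t\in[0,t_*)$.

If $t\le t_0$, the first inequality of (10) gives

$$
\eta'\le-\kappa\big(1-e^{2\gamma_1(t-t_0)}\big)\eta\le0.
$$

Integrating, we get $\eta\le\eta(0)$ and $\eta=O(e^{-\kappa t})$. Since $\kappa\le\gamma_1$, we also have $s_1=O(e^{\kappa(t-t_0)})$. Therefore $s_1\eta=O(\varepsilon)$.

If $t>t_0$, the previous case gives $\eta(t_0)=O(\varepsilon)$. Since $\varepsilon T\to0$, the second inequality of (10) gives

$$
\eta(t)\le\frac{\eta(t_0)}{1-K\eta(t_0)T}=O(\varepsilon).
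$$

In both cases $s_1\eta=O(\varepsilon)$. Integrating the last two inequalities of (10), we find that on $[0,t_*)$,

$$
\eta\le\eta(0)+O(\varepsilon),\qquad s_1\eta=O(\varepsilon),\qquad \|x\|+\|Q-I\|=O(\varepsilon T). \tag{11}
$$

On this interval, the determinant of the first $d$ columns of $A$ has absolute value $\prod_{j\le d}r_j\ge e^{-d}\prod_{j\le d}s_j$. By continuity it is nonzero at $t_*$. The coordinates therefore exist at $t_*$, and (11) holds there too. For small $\alpha$ this makes $t_*$ regular. Since regularity is an open condition, $t_*=T$.

Finally, $r_j-s_j=s_j(e^{x_j}-1)$ and $D=O(s_1)$. So (11) gives

$$
A-A^*=(Q-I)D+(D-A^*)+QDE=O(\varepsilon T)\qquad\text{on }[0,T].
$$

**After time $T$.** Let $A_\infty$ be the $d\times m$ diagonal matrix with entries $\gamma_j^{-1/2}$. By (4) and the choice of $T$,

$$
\|A^*(t)-A_\infty\|=O(\alpha^2)\qquad(t\ge T).
$$

Thus $\|A(T)-A_\infty\|=O(\varepsilon T)$. Since $M$ vanishes at $A_\infty$, we also have $\|M(T)\|=O(\varepsilon T)$.

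At $A_\infty$, the matrix $H$ equals $\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. Fix a ball around $A_\infty$, independent of $\alpha$, on which $H\succeq\frac12\gamma_dI$. For as long as $A$ remains in this ball, (6) gives

$$
\frac{d}{dt}\|M\|^2=-4\operatorname{tr}(MHM)\le-2\gamma_d\|M\|^2,
$$

and hence

$$
\|A'\|=\|MA\Lambda\|=O\big(\varepsilon T\,e^{-\gamma_d(t-T)}\big).
$$

The path of $A$ from time $T$ until any first exit therefore has length $O(\varepsilon T)$. For small $\alpha$, this is too short to reach the boundary of the ball. So $A$ never leaves the ball, converges to a point where $M=0$, and satisfies $\|A(t)-A_\infty\|=O(\varepsilon T)$ for all $t\ge T$. Together with the bound on $A^*$, this gives $\|A-A^*\|=O(\varepsilon T)$ on $[T,\infty)$. ∎
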